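\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\val}{\mathop{\rm val}\nolimits}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\bar}{\overline}
\newenvironment{numitem}{\refstepcounter{equation}%
  \begin{itemize}\item[(\theequation)]}{\end{itemize}}

\begin{document}

\title{On Weighted Multicommodity Flows\\ in Symmetric Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed network with integer capacities and a weight $\mu(s,t)\ge0$
for each ordered pair of terminals. If the network is Eulerian and $\mu$ is
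induced by subtrees of a tree, then a multiflow of maximum $\mu$-value can be
chosen integer and found efficiently (Hirai and Koichi; Babenko and Karzanov).
We ask how far the tree condition can be relaxed in \emph{symmetric} networks,
where opposite arcs have equal capacities.

We find the exact limit for positive combinations of the cuts given by a
3-cross-free collection of terminal sets. Suppose that the crossing graph of
the collection is bipartite and that no member crosses three pairwise disjoint
members or complements of members. Then every symmetric network has an integer
optimal multiflow, computable in polynomial time. This covers rectilinear
distances in the plane. For every other 3-cross-free collection the integer
problem is NP-hard, although a half-integer optimum always exists.

With three terminals no relaxation is possible: every weight that is not
tree-induced gives an NP-hard integer problem and exponentially large
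denominators, already in symmetric networks. A variant of this construction,
together with a theorem of Hirai, determines the directed metrics of bounded
fractionality in symmetric networks.
\end{abstract}

\section{Introduction}

\subsection{Multiflows in symmetric networks}

A \emph{network} $\calN=(G,S,c)$ is given by a digraph $G$ with vertex set $VG$,
a set $S\subseteq VG$ of \emph{terminals}, and nonnegative integer arc
capacities $c$. The remaining vertices are \emph{inner}. An \emph{$S$-path} is a
directed path between two different terminals. A \emph{multiflow} $F$ puts
nonnegative flows $F(P)$ on $S$-paths $P$ so that no arc carries more than its
capacity. We write $f(s,t)$ for the total flow on the paths from $s$ to $t$, and
$f(A,B)$ for the sum of $f(s,t)$ over $s\in A$, $t\in B$. A bar denotes the
complement in $S$ or in $VG$, as appropriate.

A \emph{weight} is a nonnegative function $\mu$ on $S\times S$ with zero
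diagonal. All weights in this paper are rational. We deal with the following
problem.
\begin{description}
\item[($\mu$-MF)] \emph{Maximize $\val(F,\mu):=\sum_{s,t}\mu(s,t)f(s,t)$ over
the multiflows $F$ in $\calN$.}
\end{description}
Its restriction to integer multiflows is \textbf{$\mu$-IMF}. A weight $\mu$ has
\emph{bounded fractionality} in a class of networks if, for some integer $q>0$,
problem \textbf{$\mu$-MF} has a $\frac1q$-integer optimal solution in every
network of the class.

A network is \emph{Eulerian} if the entering and leaving capacities agree at
every vertex. It is \emph{symmetric} if it arises from an undirected network by
turning each edge into two opposite arcs, each with the capacity of the edge. We
describe symmetric networks by their edges; parallel edges are allowed. Such
networks are Eulerian, and we will repeatedly use the following consequence.
\begin{numitem}\label{eq:balance}
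Every multiflow $F$ in a symmetric network can be increased to a
\emph{balanced} one, in which each terminal sends as much as it receives. This
can be done preserving $\frac1q$-integrality.
\end{numitem}
Indeed, the unused capacities obey flow conservation at the inner vertices. So
they decompose into flows on $S$-paths and on cycles, and we add the former
to~$F$.

\subsection{Tree-induced weights and locking}

Take a tree in which each edge has a nonnegative length in each of its two
directions, and a subtree $T_s$ for each $s\in S$. The weight whose value on
$(s,t)$ is the distance from $T_s$ to $T_t$ is called \emph{tree-induced}.

\begin{theorem}[Hirai and Koichi \cite{HK}]\label{th:tree}
If $\mu$ is tree-induced, then \textbf{$\mu$-MF} has an integer optimal solution
in every Eulerian network. Otherwise $\mu$ has unbounded fractionality in
Eulerian networks.
\end{theorem}

Babenko and Karzanov~\cite{BK} proved the first assertion combinatorially and
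gave a strongly polynomial algorithm. (Both papers also allow certain terminals
to be non-Eulerian.) Their method extends the one of Ibaraki, Karzanov and
Nagamochi~\cite{IKN} for the \emph{directed multiflow locking problem}. Let
$\calC$ be a collection of nonempty proper subsets of $S$. For $A\in\calC$, let
$\lambda(A)$ be the minimum total capacity of the arcs leaving a set
$X\subset VG$ with $X\cap S=A$.
\begin{description}
\item[(DMLP)] \emph{Find a multiflow with $f(A,\bar A)=\lambda(A)$ for all
$A\in\calC$.}
\end{description}
A nonnegative function $\ell$ on $\calC$ generates the weight
$$
 \mu_\ell(s,t):=\sum(\ell(A)\colon A\in\calC,\ s\in A,\ t\notin A).
$$
We have $\val(F,\mu_\ell)=\sum_A\ell(A)f(A,\bar A)\le\sum_A\ell(A)\lambda(A)$.
So a solution to \textbf{DMLP} is optimal for every $\mu_\ell$. When $\ell$ is
positive, only the solutions to \textbf{DMLP} attain this bound.

Two subsets $A,B$ of a ground set \emph{cross} if $A\cap B$, $A\cap\bar B$,
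$\bar A\cap B$ and $\bar A\cap\bar B$ are all nonempty. They are \emph{nested} if
one contains the other. The \emph{crossing graph} $\Gamma$ of $\calC$ has a
vertex for each partition $\{A,\bar A\}$ with $A\in\calC$, and an edge for each
crossing pair. The collection is \emph{cross-free} if $\Gamma$ has no edges, and
\emph{3-cross-free} if $\Gamma$ has no triangles. For cross-free $\calC$, the
weights $\mu_\ell$ are tree-induced, and \textbf{DMLP} has an integer solution in
every Eulerian network~\cite{IKN}. Undirected networks allow more.

\begin{theorem}[Karzanov and Lomonosov \cite{KL}; see also \cite{FKS}]
\label{th:KL}
If $\calC$ is 3-cross-free, then every undirected network with integer
capacities has a half-integer multiflow in which the paths between $A$ and
$\bar A$ carry $\lambda(A)$ units for each $A\in\calC$. It can be found in
polynomial time. If $\calC$ is not 3-cross-free, then some undirected network has
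no such multiflow, even a fractional one.
\end{theorem}

An undirected multiflow can be sent in both directions. Conversely, a balanced
multiflow in a symmetric network can be halved and regarded as undirected. Hence
\textbf{DMLP} is solvable in all symmetric networks if and only if $\calC$ is
3-cross-free, and then it has a half-integer solution. In particular, the second
assertion of Theorem~\ref{th:tree} fails for symmetric networks.

This leaves open which collections admit \emph{integer} solutions. The closest
earlier result is due to Jarry~\cite{J04,J12}: in a symmetric network, the cut
condition suffices for an integer routing of two demands together with their
reverses. This is the feasibility form of \textbf{DMLP} for a single pair of
crossing sets.

\subsection{Beyond trees}

A \emph{tripod} in $\calC$ consists of a member $A$ and three pairwise disjoint
sets $B_1,B_2,B_3$ crossing $A$, each $B_i$ being a member or the complement of a
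member. We call $\calC$ \emph{even} if $\Gamma$ is bipartite and $\calC$ has no
tripod. Our main result is the following.

\begin{theorem}\label{th:main}
Problem \textbf{DMLP} has an integer solution in every symmetric network if and
only if $\calC$ is even. Moreover:
\begin{enumerate}
\item[\rm(i)] If $\calC$ is even, then such a solution can be found in time
polynomial in the size of $(\calN,\calC)$. It is optimal to \textbf{$\mu_\ell$-MF}
for all $\ell\ge0$ at once.
\item[\rm(ii)] For every fixed 3-cross-free $\calC$ that is not even, it is
NP-complete to decide whether \textbf{DMLP} has an integer solution in a given
symmetric network. Hence \textbf{$\mu_\ell$-IMF} is NP-hard in symmetric networks
for every positive~$\ell$.
\end{enumerate}
\end{theorem}

For example, the sets cut off from a finite set $S\subset\mathbb{R}^2$ by
horizontal and vertical lines form an even collection. So integrality extends
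from trees to rectilinear distances in the plane, even with different prices for
the four directions. On the other hand, the five pairs of neighbours on a 5-cycle
form a 3-cross-free collection that is not even. So the integer problem for the
metric of the 5-cycle is NP-hard.

The tripod is one of the configurations excluded by Bandelt, Chepoi and
Eppstein~\cite{BCE} in their description of squaregraphs, and we borrow the word
``even'' from their even squaregraphs. For undirected networks without parity
assumptions, a dichotomy in terms of the weights was obtained by Hirai and
Pap~\cite{HP}; there the tractable weights come from trees.

Our second lower bound concerns general weights. The weight of a permutation
$\pi$ of a set $U\subseteq S$ is $\sum_{u\in U}\mu(u,\pi(u))$.

\begin{theorem}\label{th:perm}
Fix a weight $\mu$. Suppose that some $U\subseteq S$ has a unique permutation
$\pi$ of maximum weight, and that either $|U|=3$ and $\pi$ is a 3-cycle, or
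$|U|=6$ and $\pi$ consists of three transpositions. Then \textbf{$\mu$-IMF} is
NP-hard in symmetric networks. Also, for every $k\ge1$ there is a symmetric
network of total capacity $O(k)$ in which \textbf{$\mu$-MF} has a
$\frac1q$-integer optimal solution only if $2^k$ divides $q$.
\end{theorem}

Large denominators are known to occur for two commodities in general
digraphs~\cite{Itai}. The point here is that the network is symmetric and the
weight is prescribed.

A \emph{directed metric} is a weight obeying the triangle inequalities. It is
\emph{reversible} if the two 3-cycles on any three terminals have equal weights.
The \emph{tight span}~\cite{Dress} of a symmetric weight $\sigma$ is the set of
minimal vectors $p\in\mathbb{R}^S$ with $p(s)+p(t)\ge\sigma(s,t)$ for all
$s,t\in S$.

\begin{corollary}\label{cor}
The following hold in the class of symmetric networks.
\begin{enumerate}
\item[\rm(i)] Let $|S|=3$. If $\mu$ is not tree-induced, then it has unbounded
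fractionality and \textbf{$\mu$-IMF} is NP-hard.
\item[\rm(ii)] Let $\calC$ consist of intervals of a cyclic order on $S$, and let
$\ell$ be positive. Then \textbf{$\mu_\ell$-IMF} is polynomially solvable if
$\Gamma$ is bipartite, and NP-hard otherwise.
\item[\rm(iii)] A directed metric $\mu$ has bounded fractionality if and only if
it is reversible and the tight span of $\sigma(s,t):=(\mu(s,t)+\mu(t,s))/2$ has
dimension at most two. For all other directed metrics \textbf{$\mu$-IMF} is
NP-hard.
\end{enumerate}
\end{corollary}

The ``if'' part of (iii) is a direct consequence of Hirai's theorem~\cite{H14} on
undirected networks. We do not classify all weights that have integer optima in
symmetric networks. In particular, we leave this open for the metrics of bounded
fractionality that are not generated by a 3-cross-free collection.

Section~\ref{sec:algo} proves Theorem~\ref{th:main}(i), and
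Section~\ref{sec:lower} proves the remaining assertions. The necessity of
3-cross-freeness in Theorem~\ref{th:main} has been explained above. A balanced
multiflow satisfies $f(A,\bar A)=f(\bar A,A)$. So, in view of~\eqref{eq:balance},
we assume throughout the proof of Theorem~\ref{th:main} that \emph{$\calC$ is
closed under complementation}.

\section{Algorithm}\label{sec:algo}

Let $\calC$ be even. We start from the half-integer multiflow of
Theorem~\ref{th:KL} and try to direct the two half-units in each unit edge
oppositely. This requires reconnecting paths at inner vertices. A colouring with
two colours will tell us locally which reconnections are harmless.

\subsection{Signs of crossing pairs}

The first lemma holds for any collection.

\begin{lemma}\label{lm:hole}
Let $A_1,\dots,A_n$, $n\ge4$, represent a chordless cycle of $\Gamma$ in this
order. After complementing some of these sets, any two of them that are
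nonadjacent on the cycle are disjoint.
\end{lemma}

\begin{proof}
For distinct nonadjacent $i,j$, exactly one of the four intersections is empty.
So there are unique sets $A_i^j\in\{A_i,\bar A_i\}$ and
$A_j^i\in\{A_j,\bar A_j\}$ that are disjoint. If both $j$ and $j+1$ are
nonadjacent to $i$, then $A_i^j=A_i^{j+1}$. Otherwise $A_j^i$ and $A_{j+1}^i$
would lie on different sides of $A_i$, although they cross. Thus $A_i^j$ does not
depend on $j$, and we take it as $A_i$.
\end{proof}

\begin{lemma}\label{lm:sign}
One can assign signs $\eps(A,B)=\pm1$ to the crossing pairs in $\calC$ so that
\begin{enumerate}
\item[\rm(E1)] $\eps(A,B)=\eps(B,A)=-\eps(\bar A,B)$;
\item[\rm(E2)] if $\eps(A,B)=\eps(A,B')$, then $B$ and $B'$ are nested.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose one set $A$ from each complementary pair, and let $\calD$ consist of the
members crossing $A$. This family is cross-free, is closed under complementation,
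and has no three pairwise disjoint sets. If it is nonempty, take an
inclusion-minimal $B_0\in\calD$ and an element $s\in B_0$.

Every $B\in\calD$ containing $s$ includes $B_0$, since minimality rules out both
$B\subsetneq B_0$ and $\bar B\subseteq B_0$. If two such sets $B,B'$ were not
nested, then $B_0,\bar B,\bar{B'}$ would be pairwise disjoint. So the members of
$\calD$ containing $s$ form a chain, and so do their complements. Put
$\eta(A,B):=1$ if $s\in B$ and $\eta(A,B):=-1$ otherwise, and put
$\eta(\bar A,B):=-\eta(A,B)$. Then $\eta$ obeys (E2) and changes sign when either
argument is complemented.

The product $\eta(A,B)\eta(B,A)$ depends only on the corresponding edge of
$\Gamma$. Consider a chordless cycle of $\Gamma$. Its length $n$ is even; choose
its sets as in Lemma~\ref{lm:hole}. As $A_{i-1}$ and $A_{i+1}$ are disjoint, we
have $\eta(A_i,A_{i-1})\eta(A_i,A_{i+1})=-1$. So the signs of the edges of the
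cycle multiply to $(-1)^n=1$. By splitting along chords, the same holds for all
cycles. Hence there are signs $\tau$ on the vertices of $\Gamma$ with
$\eta(A,B)\eta(B,A)=\tau(A)\tau(B)$. Now $\eps(A,B):=\tau(A)\eta(A,B)$ is as
required.
\end{proof}

\subsection{Initial reductions}

For now we regard the network as an undirected graph $G$ with unit capacities.
Large capacities are treated in Subsection~\ref{ssec:compl}. Let $\delta(X)$ be
the set of edges between $X$ and $\bar X$. We call $X\cap S$ the \emph{trace} of
$X$, and we call $X$ \emph{tight} if its trace $A$ belongs to $\calC$ and
$|\delta(X)|=\lambda(A)$.

Theorem~\ref{th:KL} provides a \emph{double packing}: a multiset of undirected
$S$-paths that uses each edge at most twice and has $2\lambda(A)$ paths between
$A$ and $\bar A$ for each $A\in\calC$. Cutting a path at an intermediate terminal
preserves this property. So we always assume that the paths have no intermediate
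terminals.

We first ensure that
\begin{enumerate}
\item[(C1)] every inner vertex has degree at most 3.
\end{enumerate}
To this end, fix a double packing. Replace each inner vertex $v$ by separate ends
$v_e$ of its incident edges $e$. For each path that passes through $v$ along $e$
and $e'$, add an edge $v_ev_{e'}$. The packing lifts to the new graph, so no
$\lambda(A)$ decreases. The old graph is recovered by identifying vertices, so no
$\lambda(A)$ increases, and an integer solution for the new graph gives one for
the old graph.

Next, an edge that lies in $\delta(X)$ for no tight $X$ can be deleted without
changing $\lambda$. Delete such edges one at a time, and then delete the isolated
inner vertices. Choose a list of tight sets whose cuts cover all edges and whose
traces represent all complementary pairs in $\calC$.

We apply the usual uncrossing to this list. Suppose that listed sets $X,Y$ cross
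while their traces do not. After complementing, we may assume that
$X\cap S\subseteq Y\cap S$. Then $X\cap Y$ and $X\cup Y$ have the same traces as
$X$ and $Y$. Also
$$
 |\delta(X)|+|\delta(Y)|=|\delta(X\cap Y)|+|\delta(X\cup Y)|+2r,
$$
where $r$ counts the edges between $X\setminus Y$ and $Y\setminus X$. So $r=0$,
and $X\cap Y$, $X\cup Y$ are tight and cover the same edges as $X,Y$. Replacing
$X,Y$ by them decreases the sum of $|Z|\,|\bar Z|$ over the listed sets $Z$. When
the process stops, let $\calX$ consist of the listed sets and their complements,
without repetitions. Then
\begin{enumerate}
\item[(C2)] every member of $\calC$ is the trace of a member of $\calX$, and two
members of $\calX$ cross only if their traces do.
\end{enumerate}
For the rest of this section, a \emph{cut} is a partition $\{X,\bar X\}$ with
$X\in\calX$. The last reduction, familiar from the construction of median graphs
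(see~\cite{BCE}), ensures that
\begin{enumerate}
\item[(C3)] the ends of each edge are separated by exactly one cut.
\end{enumerate}
Suppose that the ends of $uv$ are separated by several cuts. Take an
inclusion-minimal $X\in\calX$ with $u\in X$, $v\notin X$. Subdivide $uv$ by an
inner vertex $w$, and add $w$ to $\bar X$ and to all members $Y\ne X$ containing
$u$. Then $uw$ lies in one cut and $wv$ in the remaining ones, and all sets stay
tight. No new crossing appears: for each such $Y$, the set $Y\cap\bar X$ was
already nonempty by the minimality of $X$. Repeating this gives (C3) and
preserves (C1) and~(C2).

For crossing $X,Y\in\calX$, put $\eps(X,Y):=\eps(X\cap S,Y\cap S)$. Property (E1)
is inherited. So is (E2): two members with nested traces intersect, do not cover
$VG$, and do not cross, whence they are nested.

\subsection{Optimality certificate}

Call a walk \emph{geodesic} if it passes through each cut at most once. By (C3),
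a geodesic walk repeats no vertex. Take a double packing in the reduced graph.
Since the members of $\calX$ are tight, all its paths are geodesic, and each edge
is used exactly twice. Conversely, by (C2),
\begin{numitem}\label{eq:cert}
any partition of the arcs of the symmetric network into geodesic $S$-paths is an
integer solution to \textbf{DMLP}.
\end{numitem}

We now give a local test for being geodesic. For a vertex $v$, let $L(v)$ consist
of the inclusion-minimal members of $\calX$ containing $v$. Distinct members of
$L(v)$ are not nested, so (E2) gives:
\begin{numitem}\label{eq:unique}
if distinct sets $Y,Y'\in L(v)$ cross $X\in\calX$, then
$\eps(X,Y)\ne\eps(X,Y')$.
\end{numitem}
For an edge $uv$, let $X$ be the member of $\calX$ with $u\in X$, $v\notin X$. We
call it the \emph{side} of the edge at $u$. Then
\begin{numitem}\label{eq:carry}
$X\in L(u)$, and every $Y\in L(u)$ crossing $X$ belongs to $L(v)$.
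\end{numitem}
Indeed, a smaller member than $X$ containing $u$ would also separate $u$ from
$v$, contrary to (C3). Further, $v\in Y$ by (C3). If $v\in Z\subsetneq Y$ for some
$Z\in\calX$, then $u\notin Z$. So $Z=\bar X$, which is impossible as $Y$
crosses~$X$.

For $X\in L(v)$ and a \emph{colour} $\kappa=\pm1$, define
$$
 K_v(X,\kappa):=\{X\}\cup\{Y\in L(v)\colon Y\text{ crosses }X,\
 \eps(X,Y)=\kappa\}.
$$
By~\eqref{eq:unique}, this set has at most two elements. Consider two edges at
$v$ with sides $X,X'$ at $v$ and with colours $\kappa,\kappa'$. We call them
\emph{compatible} at $v$ if $K_v(X,\kappa)\cap K_v(X',\kappa')=\emptyset$.
Using~\eqref{eq:unique}, this can be spelled out as follows.
\begin{enumerate}
\item[(a)] If $X=X'$, they are not compatible.
\item[(b)] If $X,X'$ cross, they are compatible if and only if
$\kappa=\kappa'=-\eps(X,X')$.
\item[(c)] Otherwise they are compatible unless some $Y\in L(v)$ crosses both
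sides, with $\eps(X,Y)=\kappa$ and $\eps(X',Y)=\kappa'$. In particular, they are
compatible when $\kappa=\kappa'$.
\end{enumerate}

\begin{lemma}\label{lm:local}
A walk is geodesic if and only if its steps can be coloured so that any two
consecutive ones are compatible at the vertex between them.
\end{lemma}

\begin{proof}
Let step $i$ go from $v_{i-1}$ to $v_i$ and leave the set $X_i\in\calX$. The two
sides relevant at $v_i$ are then $\bar X_i$ and $X_{i+1}$.

Suppose that colours $\kappa_i$ as in the lemma exist, but steps $p<q$ lie in the
same cut. Choose them with $q-p$ minimum. Then $Y:=\bar X_p$ equals $X_q$. For
$p<i<q$, both ends of step $p$ are in $X_i$ and both ends of step $q$ are in
$\bar X_i$, so $X_i$ crosses $Y$. We claim that
$Y\in K_{v_i}(\bar X_i,\kappa_i)$ for $p\le i<q$. This is trivial for $i=p$. If it
holds for $i-1$, then $Y\in L(v_{i-1})$, and
$Y\notin K_{v_{i-1}}(X_i,\kappa_i)$ by compatibility. Hence
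$\eps(\bar X_i,Y)=\kappa_i$, and $Y\in L(v_i)$ by~\eqref{eq:carry}. This proves
the claim. For $i=q-1$ it contradicts compatibility at $v_{q-1}$, since $Y=X_q$.

Conversely, let the walk be geodesic, so that case (a) never occurs. Call $v_i$ a
\emph{turn} if $X_i$ and $X_{i+1}$ cross. By (b), a turn prescribes the colour
$\eps(X_i,X_{i+1})$ to steps $i$ and $i+1$. By (c), the colour may be kept at any
other vertex. So it suffices to consider successive turns $v_p,v_q$, $p<q$,
prescribing $\kappa$ and $-\kappa$, and to show that the colour may change from
$\kappa$ to $-\kappa$ at some $v_i$ with $p<i<q$.

Suppose not, and put $Y:=\bar X_p$. We claim that
$$
 Y\in L(v_i),\quad Y\text{ crosses }X_i,\quad \eps(\bar X_i,Y)=\kappa
 \qquad\text{for }p<i\le q.
$$
For $i=p+1$ this follows from (E1) and~\eqref{eq:carry}. Let it hold for some
$i<q$. The change at $v_i$ is forbidden by a set as in (c), and this set is $Y$
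by~\eqref{eq:unique}. So $Y$ crosses $X_{i+1}$ and $\eps(X_{i+1},Y)=-\kappa$. By
(E1) and~\eqref{eq:carry}, the claim holds for $i+1$.

Finally, $X_{q+1}\in L(v_q)$ and $\eps(\bar X_q,X_{q+1})=\kappa$. So
\eqref{eq:unique} gives $X_{q+1}=Y$. Then steps $p$ and $q+1$ lie in the same cut,
a contradiction.
\end{proof}

\subsection{Orientation step}

Colour each path of the double packing by Lemma~\ref{lm:local}. Each edge now
carries two coloured copies of itself, which we call \emph{strands}. The edge is
\emph{mixed} if their colours differ. A \emph{pairing} at an inner vertex $v$ is a
partition of the strands at $v$ into compatible pairs. The packing provides one
at each inner vertex.

An \emph{orientation} directs the two strands of each edge oppositely. By the
direction of a mixed edge we mean that of its strand of colour $+1$. An
orientation is \emph{good} at $v$ if there is a pairing at $v$ in which each pair
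has one entering and one leaving strand.

\begin{lemma}\label{lm:vertex}
If an inner vertex $v$ meets at most one mixed edge, then every orientation is
good at $v$. Otherwise there are two mixed edges at $v$ such that every
orientation in which one of them enters $v$ and the other leaves $v$ is good
at~$v$.
\end{lemma}

\begin{proof}
By (a), two strands of the same edge are never paired. So $v$ has degree 2 or 3,
and any pairing links the edges at $v$ into a single cycle. Following this cycle
either way gives two mutually reverse good orientations of these edges. If a pair
joins strands of equal colours on two mixed edges, then these edges get opposite
directions, one entering $v$ and one leaving. If it joins strands of different
colours, they get the same direction. Reversing both strands of a non-mixed edge
does not affect goodness. This settles the first assertion.

\emph{Case 1: there are exactly two mixed edges $e_1,e_2$.} It suffices to find a
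pairing that joins equally coloured strands of $e_1$ and $e_2$. If the given one
does not, we may assume that it joins $(e_1,+1)$ to $(e_2,-1)$. The strands
$(e_1,-1)$ and $(e_2,+1)$ are then joined either to each other or to the two
equally coloured strands of a third edge. In both situations one of $e_1,e_2$ has
each of its strands joined to a strand of the opposite colour. Such pairs fall
under (c). So exchanging the partners of these two strands gives a pairing, and
it is as required.

\emph{Case 2: there are three mixed edges $e_1,e_2,e_3$.} Their sides
$X_1,X_2,X_3$ at $v$ are distinct by (a).

Suppose that two sides cross, say $\eps(X_1,X_2)=\kappa$. By (b), the pair
linking $e_1$ and $e_2$ has both colours equal to $-\kappa$. Their strands of
colour $\kappa$ are joined to the two strands of $e_3$. Since
$K_v(X_1,\kappa)=\{X_1,X_2\}=K_v(X_2,\kappa)$, the strands of $e_3$ may exchange
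partners. So the direction of $e_3$ is immaterial, and $e_1,e_2$ are as required.

Now suppose that no two sides cross. Call two edges \emph{flexible} if they have
compatible strands of different colours. Let $\{i,j,k\}=\{1,2,3\}$. If $(e_i,+1)$
were incompatible with both $(e_j,-1)$ and $(e_k,-1)$, then the second element
$Y$ of $K_v(X_i,+1)$ would satisfy $\eps(X_j,Y)=\eps(X_k,Y)$, contrary
to~\eqref{eq:unique}. So each edge is in a flexible pair, and we may assume that
$\{e_1,e_3\}$ and $\{e_2,e_3\}$ are flexible.

By (c), a compatible pair of differently coloured strands of $e_1,e_3$ extends to
a pairing in which each of the other two pairs has a single colour. This gives
both orientations in which $e_2$ is opposite to $e_1$ and $e_3$. In the same way
we get both orientations in which $e_1$ is opposite to $e_2$ and $e_3$. These are
all four orientations in which $e_1$ and $e_2$ are opposite.
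\end{proof}

At each inner vertex meeting at least two mixed edges, link the two edges given
by Lemma~\ref{lm:vertex}. A mixed edge is linked to at most one edge at each end,
so the mixed edges split into open and closed trails. Direct them along these
trails, and orient the other edges arbitrarily. This orientation is good at all
inner vertices, and its strands are exactly the arcs of the symmetric network.

The corresponding pairings partition the arcs into directed walks, each of which
is closed or has both ends in $S$. By Lemma~\ref{lm:local} these walks are
geodesic. So they repeat no vertex and are $S$-paths. By~\eqref{eq:cert}, they
form an integer solution to \textbf{DMLP}.

\subsection{Complexity}\label{ssec:compl}

For unit capacities, all steps take polynomial time. In particular, the list of
tight sets needs at most one set per edge and one per member of $\calC$, and these
are found by minimum cut computations. The number of uncrossings is bounded by the
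initial sum of $|Z|\,|\bar Z|$, and each edge is subdivided at most $|\calX|$
times.

For general capacities, first use Theorem~\ref{th:KL} to find an undirected
solution $F$ with a polynomial number $N$ of paths. Let $F_0$ be obtained by
rounding down each $F(P)$. Subtract the flow of $F_0$ from the capacities, and
truncate the remaining capacities at $N$. The new network has polynomial total
capacity, so the above algorithm applies to it. It still carries $F-F_0$. Hence
its integer solution sends at least as much from each $A\in\calC$ to $\bar A$ as
$F-F_0$ carries between these sets. Adding $F_0$ in both directions gives an
integer solution for $\calN$. This proves Theorem~\ref{th:main}(i).

\section{Lower bounds}\label{sec:lower}

\subsection{Two basic examples}

Let $\calC$ be 3-cross-free but not even. Then $\Gamma$ has a chordless cycle of
odd length at least 5, or $\calC$ has a tripod. In each case we choose terminals
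$s_1,\dots,s_n$ and form a graph $W$ from a cycle $v_1\dots v_n$ (the
\emph{rim}) and the edges $s_iv_i$ (the \emph{spokes}). Indices are taken modulo
$n$. Let $[i,j]$ denote the path $s_i,v_i,v_{i+1},\dots,v_j,s_j$, and put
$$
 Z_i:=\{s_i,s_{i+1}\},\qquad Z'_i:=\{s_i,s_{i+1},v_i,v_{i+1}\}.
$$
We specify some vertex sets of $W$, whose cuts we call \emph{marked}, and some
paths, which we call \emph{routes}.

\medskip\noindent\textbf{Odd cycle.}
Take its sets $A_1,\dots,A_n$ as in Lemma~\ref{lm:hole}, and choose
$s_i\in A_{i-1}\cap A_i$. The chosen terminals in $A_i$ are then exactly $s_i$ and
$s_{i+1}$. Mark all $Z_i$ and $Z'_i$. The routes are the paths $[i,i+2]$.

\medskip\noindent\textbf{Tripod.}
Let $n=6$. Choose $s_1,s_2,s_4$ in $B_1\cap A$, $B_2\cap A$, $B_3\cap A$, and
$s_6,s_3,s_5$ in $B_1\setminus A$, $B_2\setminus A$, $B_3\setminus A$,
respectively. Mark $Z_i$ and $Z'_i$ for $i=2,4,6$, and also
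$$
 \{s_1,s_2,s_4\},\qquad \{s_1,s_2,s_4,v_1,v_2\},\qquad \{s_3,s_5,s_6,v_5,v_6\}.
$$
The routes are $[1,3]$, $[3,4]$, $[4,6]$, $[6,2]$, $[2,5]$, $[5,1]$.

\medskip
In both cases each marked set agrees on the chosen terminals with a member of
$\calC$, and the following holds.
\begin{numitem}\label{eq:routes}
Each edge of $W$ lies in a marked cut and in exactly two routes. Up to reversal,
the routes are exactly the $S$-paths passing through each marked cut at most
once.
\end{numitem}
The first sentence, and the fact that the routes have the stated property, are
read off from the lists. Let us exclude the other paths. For the odd cycle,
$[i,i+1]$ passes twice through the cut of $Z_i$, and a path $[i,j]$ with at least
three rim edges passes twice through the cut of $Z'_{i+1}$. For the tripod, the
cuts of $Z_2,Z_4,Z_6$ and $\{s_1,s_2,s_4\}$ leave only paths whose ends are those
of a route or both lie in $\{s_3,s_5,s_6\}$. Among the latter, the cut of
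$\{s_3,s_5,s_6,v_5,v_6\}$ leaves only $[5,6]$. To exclude this path we also mark
$\{s_3,s_5,s_6\}$, which agrees with $\bar A$ and contains exactly one end of each
route. Finally, if $[i,j]$ is a route, then $[j,i]$ both enters and leaves one of
$Z'_2,Z'_4,Z'_6$.

The edge $e=v_nv_1$ lies in the routes $Q:=[n-1,1]$ and $R:=[n,2]$. Deleting it
splits them into
$$
 Q'=s_{n-1}v_{n-1}v_n,\quad Q''=v_1s_1,\qquad R'=s_nv_n,\quad R''=v_1v_2s_2.
$$
These four paths and the remaining routes are called \emph{pieces}. They form two
\emph{chains}, in each of which a piece starts at the terminal where the previous
one ends:
$$
\begin{array}{lll}
\text{odd cycle:} & Q'',[1,3],\dots,[n-2,n],R' &
   \text{and}\quad R'',[2,4],\dots,[n-3,n-1],Q';\\[2pt]
\text{tripod:} & Q'',[1,3],[3,4],[4,6],R' &
   \text{and}\quad R'',[2,5],Q'.
\end{array}
$$
Each spoke lies in two consecutive pieces of one chain, which traverse it in
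opposite directions. Each rim edge other than $e$ lies in one piece of each
chain, and these traverse it in the same direction.

\subsection{Collections that are not even}

A \emph{cycle factor} of a digraph is a set of vertex-disjoint directed cycles
covering all vertices. Let $D$ be a digraph, possibly with loops, that has a
cycle factor. Denote its out- and in-degrees by $d^+$ and $d^-$.

We build a symmetric network $\calN_D$. For each vertex $x$ of $D$, take a copy of
$W-e$ with rim vertices $v_i^x$; all copies share the terminals. In copy $x$ the
edges of $Q'$ have capacity $d^+(x)$, the edge of $Q''$ has capacity $d^-(x)$, and
the other edges have capacity 1. For each arc $(x,y)$ of $D$, add the edge
$v_n^xv_1^y$ of capacity 1. The terminals outside $W$ are isolated.

This network projects naturally onto $W$. Each of $Q,R$ has one lift for each arc
of $D$, and each other route has one lift in each copy. Call a multiflow
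\emph{full} if it saturates all arcs and uses only lifts of routes, in either
direction.

\begin{lemma}\label{lm:full}
The solutions to \textbf{DMLP} in $\calN_D$ are exactly the full multiflows. In a
full multiflow, each piece other than $Q',Q''$ carries one unit in each copy,
counting both directions together.
\end{lemma}

\begin{proof}
Let $g(P)$ be the flow carried by a piece $P$ of copy $x$ in a full multiflow.
(Only lifts of the route containing $P$ as a piece are counted.) For each edge of
the copy, the values of $g$ on its two pieces add up to twice its capacity. One
solution of these equations is
$$
 g(Q')=2d^+(x)-1,\qquad g(Q'')=2d^-(x)-1,\qquad g(P)=1\ \text{otherwise}.
$$
It is the only one. Indeed, the three pieces through any $v_i$ with $1<i<n$
pairwise share an edge, so their values are determined. This covers all pieces
except $Q''$ and $R'$, and each of these shares its edge with a covered piece.
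This proves the second assertion. It also shows that each sum $f(s,t)+f(t,s)$ is
the same for all full multiflows.

A full multiflow exists. To obtain one, fix a cycle factor of $D$. Put flow 1 on
the lifts of $Q$ through the arcs outside the factor. Put flow $\frac12$ on the
lifts of $Q$ and $R$ through the arcs of the factor, and on all lifts of the other
routes. Send all these flows in both directions.

Take the preimage of a marked set, and add the isolated terminals of the
corresponding member of $\calC$. By~\eqref{eq:routes}, a full multiflow saturates
the resulting cut with paths that pass through it once. So this cut is minimum.
Hence every solution to \textbf{DMLP} saturates all these cuts in both directions,
and its paths pass through each of them at most once. The projection of such a
path repeats no vertex, since every edge of $W$ is in a marked cut, and so it is a
route. Thus every solution is full.

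By Theorem~\ref{th:KL}, a solution exists. So all full multiflows satisfy
$f(A,\bar A)+f(\bar A,A)=2\lambda(A)$ for every $A\in\calC$, and therefore they
are solutions.
\end{proof}

\begin{lemma}\label{lm:factor}
Problem \textbf{DMLP} has an integer solution in $\calN_D$ if and only if $D$ has
a cycle factor all of whose cycles have even length.
\end{lemma}

\begin{proof}
Consider an integer full multiflow. For a piece $P$ of copy $x$, let $\beta_x(P)$
be its flow in the direction of its chain minus its flow in the reverse direction.
Opposite arcs carry equal flows. For the spokes this says that $\beta_x$ is
constant on each chain, and for the rim edges it says that the two constants add
up to zero. Thus $\beta_x(R'')=-\beta_x(R')$.

By Lemma~\ref{lm:full}, each of $R',R''$ carries exactly one unit path in each
copy. So $b(x):=\beta_x(R')$ equals $\pm1$, and the lifts of $R$ in use determine
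a cycle factor of $D$. For an arc $(x,y)$ of this factor we have
$b(x)=\beta_y(R'')=-b(y)$. So all its cycles are even.

Conversely, given such a factor, choose signs $b(x)$ alternating along its cycles.
In copy $x$, send one unit along each piece. If $b(x)=1$, send it forward on the
chain containing $R'$ and backward on the other chain; if $b(x)=-1$, do the
reverse. For each arc $(x,y)$ of the factor, the pieces $Q',R'$ of copy $x$ and
$Q'',R''$ of copy $y$ combine into directed lifts of $Q$ and $R$. These traverse
$v_n^xv_1^y$ in opposite directions. For each other arc, send one unit each way
along the lift of $Q$. The result is an integer full multiflow.
\end{proof}

If $D$ is a single loop, then $\calN_D$ is $W$ with unit capacities. So this
network has no integer solution.

Parity conditions on directed cycles are a known source of hardness (cf.\ even
factors in~\cite{Cun}). We include the short reduction, since $D$ must have a
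cycle factor. By~\cite{FHW}, it is NP-complete to decide whether a digraph $H$ has
a simple directed cycle through two given vertices $p,q$. Split each vertex
$x\ne p,q$ of $H$ into a vertex $x'$ taking the entering arcs and a vertex $x''$
taking the leaving arcs, and add the arcs $(x',x'')$ and $(x'',x')$. Also add
loops at $p$ and $q$. The added arcs form a cycle factor of the resulting digraph
$D$.

A cycle of $D$ contains both or neither of $x',x''$. So it is odd exactly when it
contains one of $p,q$ but not the other. Also, any cycle through $p$ and $q$
extends to a cycle factor by 2-cycles. Hence $D$ has a cycle factor with even
cycles if and only if $H$ has a cycle through $p$ and $q$. By
Lemma~\ref{lm:factor}, our problem is NP-hard. It is in NP, since an integer
multiflow can be presented by one integer flow for each pair of terminals. This
completes the proof of Theorem~\ref{th:main}.

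\subsection{General weights}

Here we prove Theorem~\ref{th:perm}. We use symmetric networks in which the edges
at each terminal of $U$ have the same total capacity $M$, and the other terminals
are isolated. Call a multiflow \emph{perfect} if $f(u,\pi(u))=M$ for all $u\in U$.
In a perfect multiflow, all arcs at terminals are saturated by paths that start or
end there. In particular, no path passes through a terminal.

\begin{lemma}\label{lm:perfect}
If a perfect multiflow exists, then it is optimal, and every balanced optimal
multiflow is perfect.
\end{lemma}

\begin{proof}
For a balanced multiflow, the matrix $(f(s,t)/M)_{s,t\in U}$ becomes doubly
stochastic when suitable entries are put on its diagonal. So it is a convex
combination of permutation matrices. Hence the $\mu$-value is at most $M$ times
the weight of $\pi$, with equality only if this matrix is that of $\pi$.
By~\eqref{eq:balance}, the same bound holds for all multiflows.
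\end{proof}

Let $\calB_1,\calB_2,\calB_3$ be partitions of a finite set $J$, each into $\rho$
blocks. Indices are now taken modulo 3, and $B_i(j)$ is the block of $\calB_i$
containing $j$. Consider the system
\begin{equation}\label{eq:system}
 x\ge0,\qquad \sum\nolimits_{j\in B}x_j=1\quad\text{for every block }B.
\end{equation}
Its integer solvability is the 3-dimensional matching problem, which is
NP-complete~\cite{Karp}.

\begin{lemma}\label{lm:encode}
One can construct in polynomial time a network as above, of total capacity
$O(|J|)$, such that for each $q$ it has a $\frac1q$-integer perfect multiflow if
and only if \eqref{eq:system} has a $\frac1q$-integer solution.
\end{lemma}

\begin{proof}
The inner vertices are the elements of $J$ and the $3\rho$ blocks. Join each
$j\in J$ to its three blocks by edges of capacity 1.

\emph{Case 1: $\pi(s_i)=s_{i+1}$ for $i=1,2,3$.} Join each $B\in\calB_i$ to $s_i$
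with capacity $|B|$ and to $s_{i-1}$ with capacity 1. Then $M=|J|+\rho$. The flow
from $s_i$ to $s_{i+1}$ is called commodity~$i$.

Given a solution $x$, send commodity $i$ as follows:
$$
\begin{array}{lll}
 x_j & \text{along } s_i,\,B_i(j),\,j,\,B_{i-1}(j),\,s_{i+1} & (j\in J),\\
 1-x_j & \text{along } s_i,\,B_i(j),\,j,\,B_{i+1}(j),\,s_{i+1} & (j\in J),\\
 1 & \text{along } s_i,\,B,\,s_{i+1} & (B\in\calB_{i+1}).
\end{array}
$$
Each arc between an element and a block carries one unit. For $B\in\calB_i$, the
arcs $(s_i,B)$ and $(s_{i-1},B)$ carry $|B|$ and 1. The arc $(B,s_{i-1})$ carries
$\sum_{j\in B}x_j=1$, and $(B,s_i)$ carries $1+\sum_{j\in B}(1-x_j)=|B|$. So this
is a perfect multiflow.

Conversely, take a perfect multiflow. A block $B\in\calB_i$ receives $|B|$ units
of commodity $i$ from $s_i$ and is not adjacent to $s_{i+1}$. So commodity $i$
saturates all arcs $(B,j)$ and is absent from all arcs $(j,B)$. It follows that
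\begin{numitem}\label{eq:element}
each $j\in J$ receives one unit of each commodity, and each arc $(j,B_i(j))$ is
saturated by commodities $i+1$ and $i-1$.
\end{numitem}
Fix $j$, and let $y_i$ be the amount of commodity $i+1$ on $(j,B_i(j))$.
Conservation of commodity $i$ at $j$ reads $y_{i-1}+(1-y_{i+1})=1$. So
$y_1=y_2=y_3$; call this number $x_j$. Commodity $i+1$ enters $B\in\calB_i$ only
from $J$, and leaves it only along the arc $(B,s_{i-1})$, which it saturates.
Hence $x$ satisfies~\eqref{eq:system}.

\emph{Case 2: $\pi$ swaps $s_i$ and $t_i$ for $i=1,2,3$.} Join each $s_i$ to each
$j\in J$ with capacity 1. Join each $B\in\calB_i$ to $t_{i+1}$ with capacity 1 and
to $t_{i-1}$ with capacity $|B|-1$. Then $M=|J|$. Now commodity $i$ is the flow
from $s_i$ to~$t_i$.

Given a solution $x$, send $x_j$ along $s_i,j,B_{i-1}(j),t_i$ and $1-x_j$ along
$s_i,j,B_{i+1}(j),t_i$, and send the same amounts along the reverse paths. This is
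a perfect multiflow.

Conversely, in a perfect multiflow the three commodities carry $3|J|$ units
through the cut formed by the $3|J|$ arcs $(j,B)$. So they saturate this cut, and
each of their paths passes through it once and has the form $s_i,j,B,t_i$. As no
block of $\calB_i$ is adjacent to $t_i$, property~\eqref{eq:element} holds again.
Define $x$ as before. For $B\in\calB_i$, the saturated arc $(B,t_{i+1})$ gives the
equation in~\eqref{eq:system}.

All these transformations preserve $\frac1q$-integrality.
\end{proof}

Take an optimal solution to \textbf{$\mu$-IMF} in this network and make it
balanced. By Lemmas~\ref{lm:perfect} and~\ref{lm:encode}, the result is perfect if
and only if \eqref{eq:system} has an integer solution. So \textbf{$\mu$-IMF} is
NP-hard.

For the second assertion, take variables $a_i,b_i,z_i$ ($1\le i\le k$) and $w$,
and the following three partitions into $k+1$ blocks:
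$$
\begin{array}{ll}
 \calB_1: & \{a_i,z_i\}\ \ (1\le i\le k),\quad \{b_1,\dots,b_k,w\};\\
 \calB_2: & \{b_i,z_i\}\ \ (1\le i\le k),\quad \{a_1,\dots,a_k,w\};\\
 \calB_3: & \{a_1,b_1\},\quad \{a_{i+1},b_{i+1},z_i\}\ \ (1\le i<k),\quad
            \{z_k,w\}.
\end{array}
$$
System~\eqref{eq:system} forces $a_i=b_i=1-z_i$, $a_1=\frac12$ and
$2a_{i+1}=a_i$. Its unique solution is $a_i=b_i=2^{-i}$, $z_i=1-2^{-i}$,
$w=2^{-k}$. So the network has a perfect multiflow. By~\eqref{eq:balance} and the
two lemmas, a $\frac1q$-integer optimal multiflow exists only if $2^k$ divides
$q$. This proves Theorem~\ref{th:perm}.

\subsection{Consequences}

In this final subsection we prove Corollary~\ref{cor}.

\medskip
(i) Let $S=\{1,2,3\}$ and write $\mu_{ij}$ for $\mu(i,j)$. Suppose that neither
3-cycle is the unique permutation of maximum weight. By Theorem~\ref{th:perm}, it
suffices to show that $\mu$ is then tree-induced.

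First let a transposition, say $(1\,2)$, have maximum weight. Comparing it with
the 3-cycles gives $\mu_{12}\ge\mu_{13}+\mu_{32}$ and
$\mu_{21}\ge\mu_{23}+\mu_{31}$. Take a path with three edges, let $T_1,T_2$ be its
ends, and let $T_3$ be its middle edge. Going from $T_1$ to $T_2$, assign the
lengths $\mu_{13}$, $\mu_{12}-\mu_{13}-\mu_{32}$, $\mu_{32}$. Going back, assign
$\mu_{23}$, $\mu_{21}-\mu_{23}-\mu_{31}$, $\mu_{31}$. This induces~$\mu$.

Otherwise both 3-cycles have maximum weight. By duality for the assignment
problem, there are numbers $p_i,q_j$ with $p_i+q_j\ge\mu_{ij}$ for all $i,j$, and
with equality for $i\ne j$. Since all sums $p_i+q_j$ are nonnegative, we can shift
$p$ and $q$ in opposite directions to make them nonnegative. Then $\mu$ is induced
by the leaves of a star whose $i$th edge has length $p_i$ towards the centre and
$q_i$ away from it.

\medskip
(ii) An interval $A$ is bounded by two gaps between consecutive terminals. An
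interval crossing $A$ contains both terminals at one of these gaps. So $\calC$ has
no tripod, and Theorem~\ref{th:main} applies unless $\Gamma$ has a triangle.

Three pairwise crossing intervals divide the cyclic order into six nonempty parts.
Let $U$ contain one terminal from each part, and let $\pi$ swap opposite ones. For
every interval $A$, this permutation moves $\min\{|U\cap A|,|U\setminus A|\}$
elements out of $A$, which is the largest possible number. As $\ell$ is positive,
any permutation of maximum weight must do the same for every $A\in\calC$. In
particular, it takes each element across each of the three chosen partitions, and
so it equals $\pi$. Now apply Theorem~\ref{th:perm}.

\medskip
(iii) By the triangle inequalities, on three terminals no transposition is heavier
than either 3-cycle. So if $\mu$ is not reversible, Theorem~\ref{th:perm} applies
to some triple.

Let $\mu$ be reversible. The antisymmetric function $\mu-\sigma$ sums to zero
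around every triangle, so $\mu(s,t)=\sigma(s,t)+h(t)-h(s)$ for some function $h$.
Hence $\mu$ and $\sigma$ give the same weight to each permutation and the same
value to each balanced multiflow.

Suppose that the tight span of $\sigma$ has dimension at most two.
Hirai~\cite{H14} proved that every Eulerian undirected network then has a
$\frac1{12}$-integer multiflow of maximum $\sigma$-value. By doubling the
capacities, every undirected network has a $\frac1{24}$-integer one. Sent in both
directions, it is optimal to \textbf{$\mu$-MF}, since half of any balanced
multiflow is feasible in the undirected network.

Suppose that the dimension is at least three. We argue as in Dress's dimension
criterion~\cite{Dress}. Take a point $p$ in the relative interior of a face of the
tight span of dimension at least three. Consider the graph on $S$, with loops
allowed, formed by the pairs with $p(s)+p(t)=\sigma(s,t)$. Since $p$ is minimal,
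every vertex meets an edge. The dimension of the face is that of the solution
space of these equations, which is the number of bipartite components of the
graph. Choose an edge $s_it_i$ in each of three such components, and let $U$
consist of their ends. These are the only edges within $U$. So the permutation
swapping each $s_i$ with $t_i$ has weight $2\sum_{u\in U}p(u)$, and every other
permutation of $U$ has smaller weight. Theorem~\ref{th:perm} applies, which
completes the proof.

\end{document}
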